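# The sharp loss in convex conditions for approximate saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately one can recognize the approximate saddle points of the generalized Lagrangean studied by Breckner, Hamel, Löhne and Tammer. We treat finite-dimensional approximation problems with $m$ norm criteria and a fixed trade-off bound $M>1$. A condition has loss $c$ if it is necessary for a feasible point to extend to a saddle point with error $t$ in every criterion, and sufficient for error $ct$. Scalarization has loss $M^2$. For Euclidean norms and objectives without a linear term we give a multiplier rule with loss $M(M+1)/2$. As constants independent of $m$, the second is optimal for its class, and the first is optimal for every polyhedral norm in dimension at least two. A multiplier rule with smaller loss needs exponentially many convex alternatives. For rational data, no polynomial-time test has smaller loss unless P = NP.

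## 1 Introduction

Approximate saddle point theorems for vector optimization problems were proved by Valyi [15]. Continuing [4], Breckner, Hamel, Löhne and Tammer [3] treated vector-valued approximation problems with a Lagrangean in which the norms are replaced by linear minorants. They characterized two kinds of approximate saddle points, one defined by a functional and one by an enlarged ordering cone, and related both to approximate solutions. Their necessary and sufficient conditions do not have the same error. The present paper asks how much of this discrepancy can be removed.

We use the cone of trade-offs bounded by $M>1$ and errors that are equal in all criteria. Given a feasible point, the task is to decide whether suitable multipliers turn it into an approximate saddle point for this cone. It follows easily from [3] that scalarization decides this up to a factor $M^2$ in the error. We show that for Euclidean norms and no linear term the factor can be lowered to $M(M+1)/2$, and no further. For polyhedral norms in dimension at least two, and for absolute values with a linear term, it cannot be lowered at all. These assertions concern factors independent of the number of criteria. They hold unconditionally for multiplier rules with subexponentially many convex alternatives. If P ≠ NP, the same thresholds hold for polynomial-time algorithms on rational data. The loss is caused by the linearization, since the usual Lagrangean admits an exact rule with one alternative per criterion.

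Later saddle point theorems cover approximate proper solutions [8] and solutions with a preset trade-off bound [10], but we know of no earlier lower bound for this loss. Our conditions contain ratios of multipliers, so the closest hardness results are those of Matsui [12] and of Freund and Jarre [7] for sums of ratios. They concern exact optimization. Here the two halves of the saddle point condition are supported by two independent functionals, and the sharp constants require examples in which both are hard to find simultaneously.

## 2 Terminology and notations

All spaces are real and finite-dimensional, and are identified with their duals. We write $K^*$ for the dual cone of $K$ and $\|\cdot\|_*$ for the dual norm. In $\mathbb R^m$ we put $\mathbf 1:=(1,\dots,1)$, denote the $j$-th unit vector by $\mathbf 1_j$, and set $\operatorname{av}(w):=\frac1m\sum_i w_i$.

A number $M>1$ is fixed throughout. Let $\Lambda:=[1,M]^m$ and
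$$\omega(w):=\min_{\lambda\in\Lambda}\frac{\langle\lambda,w\rangle}{\langle\lambda,\mathbf 1\rangle},\qquad K_M:=\{0\}\cup\{w\in\mathbb R^m\mid \omega(w)>0\}.$$
Thus $w\neq0$ belongs to $K_M$ exactly when $\sum_i w_i^+>M\sum_i w_i^-$. This is a pointed convex cone whose dual cone is generated by $\Lambda$. The set $K_M\setminus\{0\}$ is open and contains $\mathbb R^m_+\setminus\{0\}$. Hence $K_M$ can serve as the cone $\tilde K_W$ in Theorems 3, 5 and 6 of [3].

The function $\omega$ is nondecreasing and satisfies $\omega(w+t\mathbf 1)=\omega(w)+t$. The minimum defining it is attained at a vertex of $\Lambda$. For $w\in\mathbb R^m_+$ and $\lambda\in\Lambda$ we have
$$\frac{\operatorname{av}(w)}{M}\le\omega(w)\le\operatorname{av}(w),\qquad \frac{\langle\lambda,w\rangle}{\langle\lambda,\mathbf 1\rangle}\le M\operatorname{av}(w).\tag{1}$$

Let $\Phi$ map a product of two sets into $\mathbb R^m$, and let $e\in\mathbb R^m_+$. For a point $(x_0,y_0)$ consider all vectors
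$$\Phi(x_0,y_0)-\Phi(x,y_0)-e\quad\text{and}\quad\Phi(x_0,y)-\Phi(x_0,y_0)-e.$$
As in [3], $(x_0,y_0)$ is a *$(K_M,e)$–saddle point* if none of them lies in $K_M\setminus\{0\}$. It is a *$(\lambda,e)$–saddle point* if $\lambda$ is nonpositive on all of them.

## 3 Formulation of the recognition problem

Fix a norm $\|\cdot\|$ on $\mathbb R^k$. Put $U:=(\mathbb R^k)^m$ and $f(\xi):=(\|\xi_1\|,\dots,\|\xi_m\|)$ for $\xi\in U$. Let $A:X\to U$, $B:X\to V$ and $C:X\to\mathbb R^m$ be linear, let $b\in V$, and let $\mathcal X\subseteq X$ and $K_V\subseteq V$ be closed pointed convex cones. The approximation problem is to minimize
$$F(x):=Cx+f(Ax)\quad\text{on}\quad S:=\{x\in\mathcal X\mid Bx-b\in K_V\}.$$
This is the problem of [3] for our $f$, with the pair $(a,x)$ written as one variable. Its generalized Lagrangean is
$$L(x,Y,Z):=Cx+YAx+Z(b-Bx),\qquad x\in\mathcal X,\ (Y,Z)\in\mathcal Y\times\mathcal Z.$$
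Here $\mathcal Z$ consists of the linear maps with $Z[K_V]\subseteq\mathbb R^m_+$. The set $\mathcal Y$ consists of the linear minorants of $f$, that is, of the maps $(Y\xi)_i=\langle y_i,\xi_i\rangle$ with $\|y_i\|_*\le1$.

For $t>0$ we call $x_0\in S$ *$t$–admissible* if $(x_0,Y,Z)$ is a $(K_M,t\mathbf 1)$–saddle point of $L$ for some $(Y,Z)\in\mathcal Y\times\mathcal Z$. A *test* receives a problem, a point $x_0\in S$ and a number $t>0$, and accepts or rejects. It has *loss* $c\ge1$ if
$$x_0\text{ is }t\text{–admissible}\ \Longrightarrow\ \text{the test accepts}\ \Longrightarrow\ x_0\text{ is }ct\text{–admissible}.$$

Write $u_i:=(Ax_0)_i$. A triple $(\lambda,\mu,v)\in\mathbb R^m\times U\times K_V^*$ is *dual feasible* if
$$x^*:=C^T\lambda+A^T\mu-B^Tv\in\mathcal X^*.$$
Its slacks are
$$g:=\langle x^*,x_0\rangle,\qquad r:=\langle v,Bx_0-b\rangle,\qquad r_i:=\lambda_i\|u_i\|-\langle\mu_i,u_i\rangle.$$
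A *multiplier rule with $N$ alternatives* is given by convex sets $\Omega_1,\dots,\Omega_N\subseteq\mathbb R^m\times U\times\mathbb R^2$, which may depend in any way on $Ax_0$ and $t$. It accepts if some dual feasible triple satisfies
$$(\lambda,\mu,g,r)\in\Omega_1\cup\dots\cup\Omega_N.$$
Since projections of convex sets are convex, auxiliary variables are allowed.

We consider three classes of problems. In each class the norm is fixed and $m$ is arbitrary. We attach to each a number $\kappa$ and put $c^*:=\kappa M$.

| Class | Norm | Linear term | $\kappa$ | $c^*$ |
|---|---|---|---|---|
| (E) | Euclidean, $k\ge1$ | $C=0$ | $(M+1)/2$ | $M(M+1)/2$ |
| (P) | polyhedral, $k\ge2$ | $C=0$ | $M$ | $M^2$ |
| (L) | absolute value, $k=1$ | arbitrary | $M$ | $M^2$ |

By *rational data* we mean that $\mathcal X$ and $K_V$ are nonnegative orthants, that $M,A,B,C,b,x_0,t$ are rational, and that in class (P) the unit ball has rational vertices.

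## 4 Multiplier rules for approximate saddle points

With $(\lambda,Y,Z)\in\Lambda\times\mathcal Y\times\mathcal Z$ we associate the triple $(\lambda,\mu,v)$ given by $\mu_i:=\lambda_iy_i$ and $v:=Z^T\lambda$. Conversely, let $\lambda\in\Lambda$, $\|\mu_i\|_*\le\lambda_i$ for all $i$, and $v\in K_V^*$. For any index $j$, this triple is associated with the operators defined by
$$y_i:=\mu_i/\lambda_i,\qquad Z:=\langle v,\cdot\rangle\,\mathbf 1_j/\lambda_j.\tag{2}$$
The vector $d:=F(x_0)-L(x_0,Y,Z)$ is the additional approximation error in [3, Theorem 5]. It is nonnegative, and
$$d_i=r_i/\lambda_i+z_i,\quad\text{where}\quad z:=Z(Bx_0-b)\in\mathbb R^m_+,\quad\langle\lambda,z\rangle=r.\tag{3}$$
The first lemma puts Theorems 1 and 3 of [3] into the form that we need.

**Lemma 1** *Let $x_0\in S$, $t>0$ and $(Y,Z)\in\mathcal Y\times\mathcal Z$. For $\lambda\in\Lambda$ consider the condition*
$$\text{the associated triple is dual feasible and } g\le t\langle\lambda,\mathbf 1\rangle.\tag{4}$$

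(i) *$(x_0,Y,Z)$ is a $(\lambda,t\mathbf 1)$–saddle point if and only if (4) holds and $\langle\lambda,d\rangle\le t\langle\lambda,\mathbf 1\rangle$.*

(ii) *$(x_0,Y,Z)$ is a $(K_M,t\mathbf 1)$–saddle point if and only if (4) holds for some $\lambda\in\Lambda$ and $\omega(d)\le t$.*

**Proof.** The set of all values $L(x_0,Y',Z')$ has the componentwise greatest element $F(x_0)$. So the conditions on the second variable reduce to $\langle\lambda,d\rangle\le t\langle\lambda,\mathbf 1\rangle$ and to $\omega(d)\le t$, respectively.

We have $\langle\lambda,L(x,Y,Z)\rangle=\langle x^*,x\rangle+\langle v,b\rangle$. Since $\mathcal X$ is a cone, (4) says that $\lambda$ is nonpositive on the convex set
$$\{L(x_0,Y,Z)-L(x,Y,Z)-t\mathbf 1\mid x\in\mathcal X\}.$$
This proves (i). By the separation theorem, this set misses the open convex set $K_M\setminus\{0\}$ exactly when some $\lambda\in\Lambda$ is nonpositive on it. This proves (ii). ■

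**Theorem 2** *Let the norm and $C$ be arbitrary. Consider the test which accepts if $x_0$ extends to a $(\lambda,M^2t\mathbf 1)$–saddle point for some $\lambda\in\Lambda$. It is a multiplier rule with one alternative and has loss $M^2$.*

**Proof.** By Lemma 1, (2) and (3), the test is the rule defined by the convex conditions
$$\lambda\in\Lambda,\qquad\|\mu_i\|_*\le\lambda_i\ \ (1\le i\le m),\qquad\max\Big\{g,\ r+\sum_ir_i\Big\}\le M^2t\langle\lambda,\mathbf 1\rangle.$$
By (1) we have $\omega(d)\le\langle\lambda,d\rangle/\langle\lambda,\mathbf 1\rangle\le M^2\omega(d)$. Both implications now follow from Lemma 1. ■

To improve on this in class (E), we split each $y_i$ into a part of weight $1$ and a part of weight $M$. Such splittings are a known way of convexifying ratios (cf. [14]). The gain comes from the following inequality.

**Lemma 3** *Let the norm be Euclidean, let $\kappa=(M+1)/2$, and let $\|y'\|+\|y''\|\le1$. Put $\mu:=y'+My''$ and $y:=\mu/\max\{1,\|\mu\|\}$. Then*
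$$\forall u\in\mathbb R^k:\qquad\|u\|-\langle y,u\rangle\le\kappa\big(\|u\|-\langle y'+y'',u\rangle\big).$$

**Proof.** It suffices to show $\|\kappa(y'+y'')-y\|\le\kappa-1$. Write $\max\{1,\|\mu\|\}=1+(M-1)s$ with $s\ge0$. Then $y=\mu-(M-1)sy$, and therefore
$$\kappa(y'+y'')-y=(\kappa-1)\big(y'-(y''-2sy)\big).$$
It remains to prove $\|y''-2sy\|\le\|y''\|$, which is trivial for $s=0$. If $s>0$, then $\|y\|=1$ and
$$1+(M-1)s=\langle\mu,y\rangle=\langle y'+y'',y\rangle+(M-1)\langle y'',y\rangle\le1+(M-1)\langle y'',y\rangle.$$
Thus $\langle y'',y\rangle\ge s$, and $\|y''-2sy\|^2=\|y''\|^2-4s(\langle y'',y\rangle-s)\le\|y''\|^2$. ■

**Theorem 4** *In class (E) the following multiplier rule with $m$ alternatives has loss $M(M+1)/2$. Accept if there are a dual feasible triple, an index $j$ and vectors $y_i',y_i''\in\mathbb R^k$ such that*

(i) *$\mu_i=y_i'+My_i''$ and $\|y_i'\|+\|y_i''\|\le1$ for all $i$, and $y_j'=0$;*

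(ii) *$g\le mMt$;*

(iii) *$r/M+\sum_i\big(\|u_i\|-\langle y_i'+y_i'',u_i\rangle\big)\le mMt$.*

**Proof.** For fixed $j$ the conditions are convex.

*Necessity.* Let $x_0$ be $t$–admissible, and take $\lambda,Y,Z$ from Lemma 1(ii). After multiplying $\lambda$ by a constant we may assume that $\lambda_j=M$ for some $j$. Then (i) is satisfied by
$$y_i':=\frac{M-\lambda_i}{M-1}\,y_i,\qquad y_i'':=\frac{\lambda_i-1}{M-1}\,y_i.$$
Condition (ii) follows from (4). By (3), the left side of (iii) is at most $\sum_id_i$. By (1), this sum is at most $mM\omega(d)\le mMt$.

*Sufficiency.* Since $C=0$, dual feasibility and the slacks $g,r$ do not depend on $\lambda$. So we may choose $\lambda_j:=M$ and $\lambda_i:=\max\{1,\|\mu_i\|\}$ for $i\ne j$. By (i) we have $\lambda\in\Lambda$ and $\|\mu_i\|\le\lambda_i$ for all $i$. Define $Y$ and $Z$ by (2). Since $\langle\lambda,\mathbf 1\rangle\ge m$, condition (ii) gives (4) with $Mt$ in place of $t$.

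We have $y_j=y_j'+y_j''$ and $\sum_iz_i=r/M$. Applying Lemma 3 for $i\ne j$, and noting that all terms in (iii) are nonnegative, we obtain $\sum_id_i\le\kappa mMt$. Hence $\omega(d)\le\kappa Mt$ by (1), and $x_0$ is $\kappa Mt$–admissible. ■

Any loss above $1$ can be reached with exponentially many alternatives. The proof uses a geometric grid, a standard device in approximation schemes for fractional programs (for such schemes see [5]).

**Theorem 5** *Let the norm and $C$ be arbitrary, let $c>1$, and put $n:=\lceil\log M/\log c\rceil$. Then there is a multiplier rule with $m(2n)^m$ alternatives and loss $c$.*

**Proof.** For $\gamma\in\{1,c,\dots,c^{n-1}\}^m$, $\psi\in\{1,M\}^m$ and an index $j$, take the convex conditions
$$\lambda\in\Lambda,\qquad\gamma_i\le\lambda_i\le c\gamma_i,\qquad\|\mu_i\|_*\le\lambda_i,\qquad g\le t\langle\lambda,\mathbf 1\rangle,$$
$$\frac{\psi_jr}{\gamma_j}+\sum_i\frac{\psi_ir_i}{\gamma_i}\le ct\langle\psi,\mathbf 1\rangle.$$
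If they hold for a dual feasible triple, then (2) and (3) give $\omega(d)\le ct$, so $x_0$ is $ct$–admissible.

Conversely, let $\lambda,Y,Z$ be as in Lemma 1(ii). Choose $\gamma$ with $\gamma\le\lambda\le c\gamma$, a vertex $\psi$ at which $\omega(d)$ is attained, and an index $j$ minimizing $\psi_j/\lambda_j$. Then $\psi_jr/\lambda_j\le\langle\psi,z\rangle$, and the conditions follow from (3) and (4). ■

**Remark.** For the usual Lagrangean $L^0(x,Z):=F(x)+Z(b-Bx)$ there is no loss. Apply the proof of Lemma 1, using the convexity of $L^0(\mathcal X,Z)+\mathbb R^m_+$. It shows that $(x_0,Z)$, with $x_0\in S$, is a $(K_M,t\mathbf 1)$–saddle point exactly when two conditions hold. First, $\omega(z)\le t$. Second, for some $\lambda\in\Lambda$ the sublinear function $\langle\lambda,F(\cdot)\rangle-\langle v,B(\cdot)\rangle$ is nonnegative on $\mathcal X$ and at most $t\langle\lambda,\mathbf 1\rangle$ at $x_0$.

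By separation, the second condition means that some $\mu$ with $\|\mu_i\|_*\le\lambda_i$ gives a dual feasible triple with $g+\sum_ir_i\le t\langle\lambda,\mathbf 1\rangle$. Normalize $\lambda$ so that $\lambda_j=M$ for some $j$. Then
$$\omega(z)\ge\frac{\sum_iz_i}{1+(m-1)M}\ge\frac{r}{M(1+(m-1)M)},$$
with equality for the operator $Z$ in (2). So the first condition becomes a linear bound on $r$, and $m$ convex alternatives give an exact characterization.

## 5 Lower bound theorems

Both lower bounds use the same family of problems. Fix one of the three classes, and choose $\bar u,p,q\in\mathbb R^k$ with
$$\|\bar u\|=\|p\|_*=\|q\|_*=\langle p,\bar u\rangle=1,\qquad\beta:=1-\langle q,\bar u\rangle>0,$$
in the following way.

- In classes (E) and (L), let $\bar u=p$ be the first unit vector and let $q:=-p$. Then $\beta=2$.
- In class (P), let $p$ and $q$ be adjacent vertices of the dual unit ball, and let $\bar u$ be a unit vector exposing $p$. Since $k\ge2$, the edge $[p,q]$ lies in the dual unit sphere. For a rational norm these vectors can be taken rational.

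Define linear maps $\hat\mu:\mathbb R^m\to U$ and $\hat\lambda:\mathbb R^m\to\mathbb R^m$ by
$$\hat\mu(s)_i:=(s_1-s_i)p+Ms_iq,\qquad\hat\lambda(s)_i:=s_1+(M-1)s_i.$$
Let $Q:=\{s\in[0,1]^m\mid s_1=1\}$, and let $P\subseteq Q$ be a nonempty polytope. We say that matrices $G,H$ *represent* $P$ if
$$\{Gv\mid v\ge0,\ v\ne0,\ Hv=0\}=\{\theta s\mid\theta>0,\ s\in P\}.$$

Given such matrices, we form a problem in free variables $(\xi,w,\zeta)$, where $\xi\in U$ and $w\in\mathbb R^m$. The variable $w$, and every term containing it, is present only in class (L). Each free variable is written as a difference of two nonnegative ones, so that $\mathcal X$ is an orthant. The objective is $f(\xi)+w$, and $K_V$ is an orthant. With $\xi^0:=(\bar u,\dots,\bar u)$, we define $B$ and $b$ by
$$\forall v:\qquad\langle v,Bx-b\rangle=\langle\hat\mu(Gv),\xi-\xi^0\rangle+\langle\hat\lambda(Gv),w\rangle+\langle Hv,\zeta\rangle.$$
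Let $x_0$ correspond to $(\xi^0,0,0)$. Then $Bx_0=b$ and $Ax_0=\xi^0$.

These problems satisfy the Slater condition assumed in [3]. Otherwise some $v\ge0$, $v\ne0$, would annihilate the subspace $B[\mathcal X]-b$. This would give $Hv=0$ and $\hat\mu(Gv)=0$, whereas $\hat\mu(Gv)_1=\theta Mq$ with $\theta>0$.

As the variables are free, $x^*\in\mathcal X^*$ forces $x^*=0$. Hence $(\lambda,\mu)$ extends to a dual feasible triple exactly when there are $\theta\ge0$ and $s\in P$ with
$$\mu=\theta\hat\mu(s)\qquad\text{and, in class (L),}\qquad\lambda=\theta\hat\lambda(s).\tag{5}$$
For every dual feasible triple we have $g=r=0$.

Given $\tau\in\,]0,1[$, we call $P$ *sparse* if it contains some $s\in\{0,1\}^m$ with $\operatorname{av}(s)\le\tau+\tau^2$. We call $P$ *flat* if $\sum_i(s_i-\tau)^2\le\tau^5m$ for all $s\in P$.

**Lemma 6** *Let $1\le c<c^*$. There are an integer $n\ge2$ and a number $t>0$ such that, with $\tau:=1/n$, the following assertions hold for all $m$ and all problems of the above form:*

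(i) *if $P$ is sparse, then $x_0$ is $t$–admissible;*

(ii) *if $P$ is flat, then $x_0$ is not $ct$–admissible.*

*If $M$ and $\beta$ are rational, then so is $t$.*

**Proof.** The function
$$\chi(\sigma):=\min\Big\{1,\frac{\kappa\beta\sigma}{1+(M-1)\sigma}\Big\}$$
is nonnegative and nondecreasing on $[0,1]$. Put
$$t:=\frac{\beta(\tau+\tau^2)}{M(1-\tau-\tau^2)},\qquad t':=(1-M\tau)\,\chi(\tau-\tau^2).$$
As $\tau\to0$, the ratio $t'/t$ tends to $\kappa M=c^*$. Choose $n$ so large that $t'>ct$.

(i) Let $s\in P$ be a vector as in the definition of sparseness, and put $\lambda:=\hat\lambda(s)\in\{1,M\}^m$. Let $y_i:=p$ if $s_i=0$, and $y_i:=q$ if $s_i=1$. Then (5) holds with $\theta=1$. With $Z$ from (2) we obtain (4) and $d=\beta s$. Using the weight $1$ on the support of $s$ and the weight $M$ elsewhere, we get
$$\omega(d)\le\frac{\beta\operatorname{av}(s)}{\operatorname{av}(s)+M(1-\operatorname{av}(s))}\le t.$$

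(ii) Let $(\lambda,Y,Z)\in\Lambda\times\mathcal Y\times\mathcal Z$ have a dual feasible associated triple. Take $\theta,s$ from (5), and put $\ell_i:=1+(M-1)s_i$. Since $Bx_0=b$, we have
$$d_i=1-\langle y_i,\bar u\rangle=1-\frac{\theta}{\lambda_i}(\ell_i-M\beta s_i).$$

In class (E), we have $\theta M=\|\mu_1\|\le\lambda_1\le M$, so $\theta/\lambda_i\le1$. Moreover, $\ell_i-M\beta s_i=1-\kappa\beta s_i$. Hence $d_i\ge\min\{1,\kappa\beta s_i\}$.

In class (P), the choice of the edge $[p,q]$ gives $\lambda_i\ge\|\mu_i\|_*=\theta\ell_i$. In class (L), we have $\lambda_i=\theta\ell_i$ by (5). In both classes it follows that $d_i\ge\min\{1,M\beta s_i/\ell_i\}$.

Thus $d_i\ge\chi(s_i)$ in every class. By flatness, at most $\tau m$ indices satisfy $s_i<\tau-\tau^2$. For any $\psi\in\Lambda$, these indices carry at most the fraction $M\tau$ of $\langle\psi,\mathbf 1\rangle$. Therefore $\omega(d)\ge t'>ct$, and Lemma 1 completes the proof. ■

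**Remark.** The improvement in Theorem 4 cannot be obtained by lowering the constant in Theorem 2. In class (E) take $P=\{s\}$, where $s\in Q\cap\{0,1\}^m$ and $\operatorname{av}(s)=\tau\le1/(M+1)$. Then (5) gives $\lambda_i\ge\|\mu_i\|=\theta\ell_i$, and so
$$\frac{\langle\lambda,d\rangle}{\langle\lambda,\mathbf 1\rangle}\ge1-\frac{1-(M+1)\tau}{1+(M-1)\tau}=\frac{2M\tau}{1+(M-1)\tau}.$$
On the other hand, $x_0$ is $t$–admissible with $t\sim2\tau/M$. The ratio of these two quantities tends to $M^2$ as $\tau\to0$.

**Theorem 7** *Consider one of the classes (E), (P), (L), and let $1\le c<c^*$. There is a $\delta>0$ such that, for all sufficiently large $m$, every multiplier rule with loss $c$ has at least $e^{\delta m}$ alternatives. This remains true if the rule is required to work only for problems with $V=\mathbb R$ that satisfy the Slater condition.*

**Proof.** Take $\tau$ and $t$ from Lemma 6. For $s\in Q$, represent $\{s\}$ by $Gv:=vs$ $(v\in\mathbb R)$ and $H:=0$. All the resulting problems have the same $Ax_0$. So the rule uses the same sets $\Omega_1,\dots,\Omega_N$ for all of them.

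Let $Q_l$ be the set of those $s\in Q$ whose problem is accepted through $\Omega_l$. We claim that $Q_l$ is convex. Let $D_l$ consist of all $s'\in\mathbb R^m$ such that $(\lambda,\hat\mu(s'),0,0)\in\Omega_l$ for some $\lambda$, where in class (L) we require $\lambda=\hat\lambda(s')$. This set is convex. By (5), a point $s\in Q$ belongs to $Q_l$ exactly when $\theta s\in D_l$ for some $\theta\ge0$. If $0\in D_l$, then $Q_l=Q$. Otherwise $Q_l=Q\cap\bigcup_{\alpha>0}\alpha D_l$. This proves the claim.

Let $m>\tau^{-5}$ and $R:=(\tau^5m-1)^{1/2}$. In the hyperplane $s_1=1$ consider the ball
$$\sum_{i\ge2}(s_i-\tau)^2\le R^2.$$
If $s\in Q$ lies in this ball, then $\{s\}$ is flat. By Lemma 6(ii), $Q_l$ misses the ball. The separation theorem yields numbers $a_2,\dots,a_m$ with $\sum_ia_i^2=1$ and
$$\forall s\in Q_l:\qquad\sum_{i\ge2}a_i(s_i-\tau)\ge R.$$

Now let $s_1=1$, and let $s_2,\dots,s_m$ be independent random variables with values in $\{0,1\}$ and mean $\tau$. By Hoeffding's inequality [9], the last inequality has probability at most $e^{-2R^2}$. By the law of large numbers, $\{s\}$ is sparse with probability at least $1/2$ when $m$ is large. In that event $s$ belongs to some $Q_l$, by Lemma 6(i). Consequently,
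$$N\ge\tfrac12e^{2\tau^5m-2}.\qquad■$$

For arbitrary algorithms we use the hardness of Label Cover. An instance consists of a bipartite graph $(I,J,E)$ without isolated vertices, finite sets $\Sigma,\Sigma'$, and a map $\pi_\epsilon:\Sigma\to\Sigma'$ for each edge $\epsilon$. Labels $a_i\in\Sigma$ $(i\in I)$ and $a_j'\in\Sigma'$ $(j\in J)$ *satisfy* the edge $\epsilon=(i,j)$ if $\pi_\epsilon(a_i)=a_j'$. The PCP theorem [1] and the parallel repetition theorem [13] give the following assertion: *For every $\eta>0$ there are fixed sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most $\eta|E|$ edges.* The encoding of labels below is in the manner of the partition systems used for covering problems by Feige [6].

**Theorem 8** *Consider one of the classes (E), (P), (L) with rational data, and let $1\le c<c^*$. For a suitable fixed $t>0$, it is NP-hard to distinguish $t$–admissible points from feasible points that are not $ct$–admissible. This holds even for problems satisfying the Slater condition.*

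**Proof.** Take $n,\tau,t$ from Lemma 6, and take a Label Cover instance for $\eta:=\tau^5$. For $v\in\mathbb R^{I\times\Sigma}$, $j\in J$ and $a'\in\Sigma'$, put
$$\nu_j(a'):=\frac1{\deg j}\sum_{\epsilon=(i,j)\in E}\ \sum_{a:\,\pi_\epsilon(a)=a'}v_{i,a}.$$
The criteria are indexed by the pairs $(\epsilon,h)$, where $\epsilon=(i,j)\in E$ and $h:\Sigma'\to\{1,\dots,n\}$. Thus $m=|E|\,n^{|\Sigma'|}$. Define
$$(Gv)_{\epsilon,h}:=\sum_{a':\,h(a')=1}\nu_j(a').$$
Let $Hv=0$ express that the sums $\sum_av_{i,a}$ are the same for all $i\in I$. Let $P$ be the set of all $Gv$ for which every $v_{i,\cdot}$ is a probability vector. For such $v$, every $\nu_j$ is a probability vector as well. We take a pair with $h\equiv1$ as the first criterion. Then $P\subseteq Q$, and $G,H$ represent $P$. The corresponding problem has rational data and is constructed in polynomial time.

Let $s=Gv\in P$ with $v$ as just described. If $h$ is uniformly distributed, then the events $h(a')=1$ are independent and have probability $\tau$. Hence $\operatorname{av}(s)=\tau$ and
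$$\frac1m\sum_{\epsilon,h}(s_{\epsilon,h}-\tau)^2=\tau(1-\tau)\,\rho,\qquad\text{where}\quad\rho:=\sum_{j\in J}\frac{\deg j}{|E|}\sum_{a'}\nu_j(a')^2.\tag{6}$$

Suppose that some labelling satisfies all edges. Let $v_{i,\cdot}$ be the point mass at $a_i$. Then $\nu_j$ is the point mass at $a_j'$, so $s\in\{0,1\}^m$. Thus $P$ is sparse.

Suppose instead that every labelling satisfies at most $\eta|E|$ edges. Given $v$, choose all labels independently, $a_i$ according to $v_{i,\cdot}$ and $a_j'$ according to $\nu_j$. By the definition of $\nu_j$, the expected fraction of satisfied edges is $\rho$. Hence $\rho\le\tau^5$, and $P$ is flat by (6).

The assertion follows from Lemma 6. ■

**Corollary 9** *Fix $M>1$ and one of the classes (E), (P), (L). Then the following assertions are true:*

(j) *For $c\ge c^*$ there is a multiplier rule with loss $c$ and at most $m$ alternatives.*

(jj) *For fixed $c$ with $1<c<c^*$, the least number of alternatives of a rule with loss $c$ is $2^{\Theta(m)}$.*

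(jjj) *For rational data, every fixed loss $c>c^*$ is achieved by a polynomial-time test. Unless P = NP, no loss $c<c^*$ is.*

**Proof.** Assertion (j) follows from Theorems 2 and 4, and (jj) from Theorems 5 and 7. The negative part of (jjj) is Theorem 8. In classes (P) and (L), the rule of Theorem 2 is a rational linear program.

In class (E) we use the approximation of Ben-Tal and Nemirovski [2] in the rational form of Kocuk [11]. For fixed $k$ and $0<\eta<1$, it provides a rational linear system with auxiliary variables, constructible in time polynomial in $\log(1/\eta)$. The projection of this system contains $\{(y,\alpha)\mid\|y\|\le\alpha\}$ and is contained in $\{(y,\alpha)\mid\|y\|\le(1+\eta)\alpha\}$.

Write the norm conditions in Theorem 4(i) as $\|y_i'\|\le\alpha_i$ and $\|y_i''\|\le1-\alpha_i$, and relax them in this way. In (iii), replace $\|u_i\|$ by a rational number between $(1-\eta)\|u_i\|$ and $\|u_i\|$. We obtain $m$ linear programs, one of which is feasible if $x_0$ is $t$–admissible.

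Conversely, take a solution of one of them and divide $\mu$, $v$ and all $y_i',y_i''$ by $1+\eta$. The result satisfies (i)–(iii) with $t+2\eta\max_i\|u_i\|$ in place of $t$. This number is at most $ct/c^*$ for a suitable $\eta$ of polynomial encoding length. By Theorem 4, $x_0$ is then $ct$–admissible. ■
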